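# Almost Every Frozen Transformer Is Programmable by a Prefix: A Tight Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix learning adapts a language model whose weights are frozen. Existing universality theorems, however, either choose those weights or treat a single attention layer. We study the standard decoder with RMSNorm, rotary embeddings, grouped queries and arbitrary feed-forward blocks. For **almost every** choice of weights in a model with at least 16 layers and moderate width, we prove that a prefix makes greedy decoding simulate any Turing machine. We also determine the cost. Let $p$ be the head dimension. With prefix length $m$ and $b$-bit entries, the model can run all polynomial-time programs whose code and memory fit in

$$\Theta\big(b\cdot\min\{m,\ (b/\log b)^p\}\big)$$

bits, and this order is optimal. Capacity therefore grows linearly in the prefix length and then saturates, even for infinite prefixes. As a consequence, polynomial-size prefixes with polynomial chain of thought give almost every frozen model exactly the power of $\mathsf{P/poly}$, and a constant prefix length suffices.

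## 1 Introduction

Prefix-tuning [LL21] places trainable keys and values in every attention layer and leaves the pretrained weights unchanged. It often competes with full fine-tuning, and longer prefixes often help.

Liang, Shi, Song and Yang [LSSY24] called the latter observation the *scaling law in prefix learning*. They proved that a sufficiently long prefix fits a dataset in a stylized model with one layer and one input token. They left open whether prefixes let a language model master arbitrary reasoning skills. They also asked how prefix length relates to the complexity of a problem, for instance a problem in $\mathsf{NP}$.

The difficulty is that the model is given. Its heads need not copy or compare tokens. Normalization bounds the attention scores between tokens, rotary embeddings make the effect of a prefix vary with position, and the feed-forward blocks are arbitrary. Within a layer, a prefix cannot even change the relative attention paid to two input tokens [PTB24a]. This leads to the question:

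> *Which computations can a prefix of length $m$ induce in a transformer whose weights we did not choose?*

We answer it as a question of expressive power, with matching bounds.

- **Universality (Section 3).** Under explicit conditions that hold for almost all weights, a prefix makes the model simulate any Turing machine within prescribed time and space. The input is given as ordinary tokens, and decoding is ordinary greedy decoding.
- **A tight scaling law (Sections 4.1 and 4.2).** The capacity of length-$m$, $b$-bit prefixes is $\Theta(b\min\{m,(b/\log b)^p\})$. The pretrained weights affect only the constants.
- **Complexity classes (Section 4.3).** Polynomial-size prefixes give exactly $\mathsf{P/poly}$ with polynomial chain of thought, and exactly $\mathsf{PSPACE/poly}$ with exponential chain of thought.

### 1.1 Related Work

**Universality of Prefix Learning.** Approximation theorems for prompts and prefixes appear in [WCWH23, PTB24b, HWG+25, NJC+25], and Qiu et al. [QXBT25] prove that prompting is Turing complete. All of these works construct special weights.

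Two works on weights that are not chosen are closest to ours. Hsu and Lai [HL26] show that a soft prompt makes a random single attention layer approximate Hölder functions of one query token. Lewandowski, Machado and Schuurmans [LMS26] verify computationally that particular trained and random models execute a universal Lag system. They use an extended sliding-window decoding rule, together with a searched prompt or a trained encoder and decoder. Our theorem covers almost all deep models on token sequences and comes with optimal resource bounds.

**Limits of Attention.** Meyer et al. [MMCT25] bound what prompts can memorize. Communication arguments for transformers appear in [SHT23, CPA26]. Summarizing attention by low-degree moments is the polynomial method [AS23], which underlies NTK-Attention [LSSY24] and nearly tight bounds for streaming attention [CFI+26]. Our impossibility results use these known techniques. The rate $b^{p+1}/\log^p b$ is familiar from the metric entropy of entire functions [KT59]. Our contribution is that a prefix can turn this much information into read-write memory in almost any frozen model.

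**Chain of Thought.** Recovering a machine's configuration by summing over generated tokens goes back to [PBM21, MS24]. Storing a tape in the digits of a number goes back to [SS95]. We use both ideas, along with the classical device of obtaining polynomials from finite differences of an activation function [Pin99].

## 2 Preliminary: Prefix Learning

**Frozen Model.** The model has vocabulary $\Sigma$, depth $D$, and $H$ heads per layer. The head dimension $p$ is even, and the width is $d=Hp$. Heads come in groups of $J$ that share keys and values, so $J=1$ is ordinary multi-head attention.

Let $\mathsf{Norm}(X)=X/\sqrt{\|X\|^2+\epsilon_0}$ with $\epsilon_0>0$. Gains and scale factors are absorbed into the weights. We identify $q\in\mathbb R^p$ with the complex vector whose coordinates are $q[j]=q_{2j-1}+\mathrm i q_{2j}$. The rotary matrix $R_t$ multiplies $q[j]$ by $\omega_t[j]=e^{\mathrm it\theta_j}$. The frequencies $\theta_j$ are arbitrary and may be zero.

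**Prefix for Attention Computation.** A prefix of length $m$ consists of $m$ pairs $(\tilde k_j,\tilde v_j)\in\mathbb R^p\times\mathbb R^p$ for every group in every layer. Given tokens $\sigma_1,\sigma_2,\dots$, let $X_t^0=E(\sigma_t)$ be the embedding. Head $h$ of layer $\ell$ computes

$$q_t=R_tQ_h\mathsf{Norm}(X_t^{\ell-1}),\qquad k_t=R_tK_h\mathsf{Norm}(X_t^{\ell-1}),\qquad v_t=V_h\mathsf{Norm}(X_t^{\ell-1}),$$

$$\mathsf{Attn}_t^h=\frac{\sum_{j\le m}e^{\langle q_t,\tilde k_j\rangle}\tilde v_j+\sum_{s\le t}e^{\langle q_t,k_s\rangle}v_s}{\sum_{j\le m}e^{\langle q_t,\tilde k_j\rangle}+\sum_{s\le t}e^{\langle q_t,k_s\rangle}}.\tag{1}$$

The layer then sets

$$\bar X_t=X_t^{\ell-1}+\sum_hO_h\mathsf{Attn}_t^h,\qquad X_t^\ell=\bar X_t+\mathsf{MLP}_\ell(\mathsf{Norm}(\bar X_t)).$$

Here $\mathsf{MLP}_\ell$ is any map that is Lipschitz on the unit ball. We write $Q_{\ell,h}$ and $O_{\ell,h}$ when the layer matters. The logits are $U\,\mathsf{Norm}(X_t^D)$. Prefix keys and values are free, as in [LL21]. Appendix A treats the form $(PW_K,PW_V)$ used in [LSSY24].

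**Length and Word Size.** An *$(m,b)$-prefix* has length at most $m$, and its entries are integer multiples of $2^{-b}$ of absolute value at most $2^b$. Thus $b$ measures both range and precision.

## 3 Theoretical Analysis of Prefix Learning on Frozen Models

### 3.1 Problem Setup

**Tasks.** Fix a deterministic one-tape Turing machine $\mathcal M$. An *$(S,T)$-task* consists of a program string $\pi$ and a set $\mathcal I$ of binary inputs. For each $x\in\mathcal I$, the machine starts on $\pi\diamond x$, where $\diamond$ is a separator, with its head on the last symbol. It must answer yes or no within $T$ steps. The initial string and the whole computation must fit in the first $S$ cells.

**Decoding.** We use nineteen *working tokens*: the input tokens $0,1,\#$, and sixteen output tokens that include `yes` and `no`. On input $x\#$, the model decodes greedily until it emits `yes` or `no`. An $(m,b)$-prefix *solves* a task if the answer is correct for all $x\in\mathcal I$ and every generated token wins by a logit margin of at least $2^{-b}$.

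Throughout, implicit constants depend only on the frozen model and on $\mathcal M$.

### 3.2 Nondegenerate Models

Number the heads so that heads $1,\dots,5$ lie in different groups. Let $\Pi_\ell$ stack the query matrices of all heads in these five groups and the key matrices of heads $2,\dots,5$.

**Definition 3.1.** A model is *nondegenerate* if $D\ge16$, $p\ge32$, $H\ge5J+6$, and the following hold.

- **(N1)** For $\ell\le16$, the $d\times d$ matrices obtained by stacking all $Q_{\ell,h}$ and by concatenating all $O_{\ell,h}$ are invertible, and $\Pi_\ell$ has full row rank.
- **(N2)** For $\ell\le15$ and each $h'\le5$, the matrices $Q_{\ell+1,h}O_{\ell,h'}$, $h\le H$, are invertible and have distinct Frobenius norms.
- **(N3)** As $h$ ranges over heads and $\sigma$ over working tokens, the vectors $Q_{1,h}\mathsf{Norm}(E(\sigma))$ have distinct norms and no zero complex coordinate.
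- **(N4)** Each of the sixteen output tokens is the unique largest coordinate of $Uy$ for some unit vector $y$.

**Proposition 3.2.** *Fix dimensions as in Definition 3.1, with $|\Sigma|\ge19$. For Lebesgue-almost every choice of weights, the model is nondegenerate for some choice of working tokens.*

No nondegeneracy is required of the value matrices or the feed-forward blocks. The Llama-3.2-1B and 3B architectures used in the experiments of [LSSY24] have $(D,p,H,J)=(16,64,32,4)$ and $(28,128,24,3)$, so both meet the size requirements. We have not tested (N1)–(N4) on released checkpoints.

### 3.3 Main Result: Universality Guarantee

**Theorem 3.3 (Main result).** *Fix a nondegenerate model and a machine $\mathcal M$. For every integer $g\ge1$, every $(S,T)$-task is solved by an $(m,b)$-prefix with*

$$m=O(g^p),\qquad b=O\big(S/g^p+g\log(2g)+\log T\big).$$

*The model generates $O(T(g^p+S/g^p))$ tokens, each with margin $\Omega(1)$.*

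*Proof sketch.* Large prefix values make the frozen values and feed-forward outputs negligible after normalization. Clusters of nearby keys then let a head evaluate polynomials of its query. This allows one layer to undo the rotary embedding and dictate queries and keys of the next.

Tokens can now communicate only through softmax denominators. The difference of two nearly equal denominators yields a sum $\sum_{s\le t}\psi_se^{\langle\phi(a_t),\phi(a_s)\rangle}$, with weights $\psi_s$ and addresses $a_s$ of our choice. We split the tape into $g^p$ pages, addressed by the points of a grid. Attention with bounded scores cannot single out a page. Instead, the chain of thought probes every grid point and recovers the page by inverting the kernel matrix. Appendices C–E give the complete proof. ∎

**Discussion.** Take $g=1$ and let $\mathcal M$ be universal. Then a single prefix length, depending only on the model, suffices for every task, with word size $O(S+\log T)$. Larger $g$ exchanges word size for length. We show next that this exchange is optimal.

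## 4 The Power of an Infinite-Long Prefix

### 4.1 Length Cannot Replace Word Size

An *infinite prefix* replaces the sums over $j$ in Eq. (1) by integrals against a finite positive measure on key-value pairs.

**Theorem 4.1.** *Fix any model. Consider a prefix of any finite or infinite length whose entries are real numbers bounded by $2^b$, where $b\ge2$. Suppose that it decides whether $x=x'$ on all inputs $xx'\#$ with $x,x'\in\{0,1\}^N$, using any number of generated tokens, each with margin at least $2^{-b}$. Then $N=O(b^{p+1}/\log^pb)$.*

*Proof sketch.* Up to negligible error, the first half of the input affects later positions only through $O((b/\log b)^p)$ moments of $O(b)$ bits each. These must determine $x$. See Appendix F. ∎

This is consistent with the convergence theorem of [LSSY24]. Their stylized model multiplies its output by $m$, so the effective values grow with the length.

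### 4.2 Scaling Law

Let $\mathcal M$ be a universal machine that simulates each fixed machine with linear overhead in space and polynomial overhead in time. Fix a sufficiently large constant $c_0$. The *capacity* $\mathsf{Cap}(m,b)$ is the largest $S$ such that every $(S,S^{c_0})$-task is solved by some $(m,b)$-prefix.

**Theorem 4.2 (Scaling law).** *For every nondegenerate model, and all $m$ and $b$ above a constant,*

$$\mathsf{Cap}(m,b)=\Theta\big(b\cdot\min\{m,\ (b/\log b)^p\}\big).$$

Below the critical length $(b/\log b)^p$, capacity is proportional to the number of bits in the prefix. Above it, further length gains at most a constant factor.

### 4.3 Complexity Classes

For the next statement, assume that each $\mathsf{MLP}_\ell$ can be evaluated to $N$ bits with $\mathrm{poly}(N)$ time and advice. This holds for the usual activations. We allow one prefix for each input length $N$.

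**Corollary 4.3.** *Fix a nondegenerate model. The languages decided by $(\mathrm{poly}(N),\mathrm{poly}(N))$-prefixes are*

- *exactly $\mathsf{P/poly}$, if $\mathrm{poly}(N)$ tokens may be generated;*
- *exactly $\mathsf{PSPACE/poly}$, if $2^{\mathrm{poly}(N)}$ tokens may be generated.*

*Both classes are already attained at a constant prefix length.*

This answers the question of [LSSY24] about $\mathsf{NP}$ in our setting. By Theorem 3.3, SAT is solved at constant length with $O(N)$-bit entries and exponentially many tokens. It is solved with polynomial-size prefixes and polynomially many tokens if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

## 5 Conclusion

Universality of prefix learning is a generic property of the standard decoder architecture. Its cost obeys the same scaling law for almost all weights: capacity is linear in the prefix length up to a threshold set by the word size and the head dimension.

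# Appendix

**Roadmap.** Appendix A discusses the scope of the results. Appendix B proves Proposition 3.2 and two estimates. Appendix C shows how a prefix controls a frozen layer. Appendix D builds table lookups and sums, and Appendix E uses them to prove Theorem 3.3. Appendix F proves the results of Section 4.

## A Further Discussions

**Prefixes of the form $(PW_K,PW_V)$.** Suppose $J\ge2$. The stack of all key and value matrices of a layer has $2d/J\le d$ rows, so it has full row rank for almost all weights. Its pseudoinverse converts any free prefix into a matrix $P\in\mathbb R^{m\times d}$ whose entries are larger by at most a constant factor. Lemma B.1 lets us round $P$ to $O(b)$ bits. The impossibility proofs apply to $P$ unchanged. All our results therefore hold in this parametrization for almost every such model.

**Limitations.** We prove that prefixes exist, and we do not claim that gradient descent finds them. The construction overrides the pretrained behavior. Its constants are large and depend on $p$ and on the conditioning of the weights, so the scaling law is asymptotic. We do not treat sampling at a fixed temperature or prompts confined to the input layer.

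## B Preliminary of Analysis

Let $\rho\ge1$ bound the operator norms of all query, key and value matrices. Then all $q_t,k_t,v_t$ have norm at most $\rho$. We write $e_j$ for standard basis vectors and $\Pi^+$ for the pseudoinverse of $\Pi$.

*Proof of Proposition 3.2.* Impose (N3) for the whole vocabulary. Conditions (N1)–(N3) then ask that finitely many analytic functions of the weights be nonzero. These are determinants, Gram determinants, squared moduli and differences of squared norms. None vanishes identically; for $\Pi_\ell$ this uses $(5J+4)p\le d$. So each vanishes on a null set.

For almost every $U$, the rows are distinct and some sixteen of them are affinely independent. Their convex hull then has at least sixteen vertices, and each vertex uniquely maximizes a linear functional. This gives (N4). ∎

**Lemma B.1 (Stability).** *Let a finite or infinite prefix have entries bounded by $2^b$, with $b\ge1$. Disturb a forward pass by adding errors of norm at most $\epsilon\le1$ to the prefix vectors, queries, keys, values, attention outputs and feed-forward outputs. Then every logit changes by at most $2^{O(b)}\epsilon$, regardless of the prefix length and the number of tokens.*

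*Proof.* Let $\Delta_\ell$ be the largest change in any $X_t^\ell$. Since $\mathsf{Norm}$ is Lipschitz, each attention score in layer $\ell$ changes by $O(2^b(\Delta_{\ell-1}+\epsilon))$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and all values have norm $O(2^b)$. Hence $\Delta_\ell=O(4^b(\Delta_{\ell-1}+\epsilon))$. Iterate from $\Delta_0=0$ through the $D$ layers. ∎

**Lemma B.2 (Moments).** *Let $q,k_s,v_s$ have norm at most $\rho+1$. For a multi-index $\alpha$, put $\mu_\alpha=\frac1N\sum_{s\le N}k_s^\alpha(1,v_s)$. For small $\epsilon$ there is $g=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ such that*

$$\Big\|\frac1N\sum_{s\le N}e^{\langle q,k_s\rangle}(1,v_s)-\sum_{|\alpha|\le g}\frac{q^\alpha}{\alpha!}\mu_\alpha\Big\|\le\epsilon.$$

*These moments have norm $2^{O(g)}$. Changing each by at most $\epsilon$ changes the second sum by $O(\epsilon)$.*

*Proof.* The Taylor remainder is $2^{O(g)}/g!$. The last claim follows from $\sum_\alpha|q^\alpha|/\alpha!=e^{\|q\|_1}=O(1)$. ∎

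## C Controlling Frozen Layers

### C.1 Definitions

Fix a set $\mathcal X$ of strings of working tokens, closed under taking nonempty initial segments. Fix an integer $n\ge1$, and a number $B\ge2$ that bounds $n$ and the lengths of all strings in $\mathcal X$.

A *signal* $z$ is a function on $\mathcal X$, and $z_t$ is its value on the first $t$ tokens of a string. By causality, $X_t^\ell$ is a signal. All estimates hold uniformly on $\mathcal X$.

For $A\ge B$, we write $O_A(\delta)$ for a quantity of norm at most $\delta A^{O(1)}$. A parameter is *small* if it lies below a suitable fixed negative power of the current bound. A polynomial map has *size $A$* if its degree is $O(1)$ and its coefficients are bounded by $A$. Polynomials in complex variables mean real polynomials in the real and imaginary parts.

Every prefix below has length $m=C_0n$, with unused pairs set to zero. We apply the lemmas a fixed number of times, and the degrees that arise do not depend on $m$. So one constant $C_0$ serves for the whole construction, and no implicit constant depends on $\mathcal X$, $n$ or $B$.

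**Definition C.1.**

- Layer $\ell$ *writes* a nowhere zero signal $y$ *at cost $A$* if, for every $\epsilon\in(0,1)$, some prefix for layers $1,\dots,\ell$ with entries bounded by $(A/\epsilon)^{O(1)}$ achieves
$$\big\|\mathsf{Norm}(X_t^\ell)-y_t/\|y_t\|\big\|\le\epsilon.$$
- A signal $z$ with $\|z_t\|\le B$ is *available at layer $\ell$ at cost $B$* if the following holds. For every $A\ge B$ and every $\mathbb R^d$-valued polynomial $Y$ of size $A$ with $\|Y(z_t,\omega_t)\|\ge1/A$, layer $\ell$ writes $Y(z_t,\omega_t)$ at cost $A$.

The default cost is $B$. We freely replace a cost by a fixed power of itself, since this changes only implicit constants. Every lemma may be applied with a larger value of $B$.

**Fact C.2.**

- **Part 1.** *The image of an available signal under a polynomial of size $B$ is available at the same layer.*
- **Part 2.** *Suppose $\|y_t\|\ge1/A$, and for every small $\delta$, layer $\ell$ writes some $y^\delta=y+O_A(\delta)$ at cost $A/\delta$. Then it writes $y$ at cost $A$.*
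- **Part 3.** *Suppose $\|z_t\|\le B$, and for every small $\tau$, some $z^\tau=z+O_B(\tau)$ is available at layer $\ell$ at cost $B/\tau$. Then $z$ is available there at cost $B$.*

*Proof.* Part 1 is composition of polynomials. For Part 2, take $\delta$ to be a large fixed power of $\epsilon/A$. For Part 3, apply Part 2 to $Y(z_t^\tau,\omega_t)$. ∎

### C.2 One Head and One Layer

A *mixture of size $A$* is a map

$$f(q)=\frac{\sum_ae^{\langle q,\kappa_a\rangle}f_a(q)}{\sum_ae^{\langle q,\kappa_a\rangle}}$$

with $O(n)$ terms, where $\|\kappa_a\|\le A$ and each $f_a:\mathbb R^p\to\mathbb R^p$ is a polynomial of size $A$. It is $O(A^2)$-Lipschitz on the ball $\|q\|\le\rho$.

**Lemma C.3.** *Let $f$ be a mixture of size $A$, and let $\epsilon\in(0,1)$. There are $O(n)$ pairs with entries bounded by $(A/\epsilon)^{O(1)}$ such that, for $\|q\|\le\rho$ and $0\le Z\le A$, the vector*

$$\frac{\sum_je^{\langle q,\tilde k_j\rangle}\tilde v_j}{Z+\sum_je^{\langle q,\tilde k_j\rangle}}$$

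*is within $\epsilon$ of $\vartheta f(q)$ for some $\vartheta\in[0,1]$. If $\|q\|\ge1/A$, we may take $\vartheta=1$.*

*Proof.* Let $I$ be the set of multi-indices up to the largest degree of the $f_a$. Substituting $(e^{\tau q_j}-1)/\tau$ for each $q_j$ turns $f_a$ into

$$\tilde f_a(q)=\sum_{\alpha\in I}c_{a,\alpha}e^{\tau\langle\alpha,q\rangle}=f_a(q)+O(\tau A),$$

where $\|c_{a,\alpha}\|\le(A/\tau)^{O(1)}$. Let $\tilde f$ be the corresponding weighted average of the $\tilde f_a$.

For each $a$, each $\alpha\in I$ and each $u\in\{\pm e_1,\dots,\pm e_p\}$, use the key $\kappa_a+\tau\alpha+\lambda u$ and the value $|I|c_{a,\alpha}$. Put

$$\mu=\frac1{|I|}\sum_{\alpha\in I}e^{\tau\langle\alpha,q\rangle}=1+O(\tau),\qquad \Psi=|I|\Big(\sum_ae^{\langle q,\kappa_a\rangle}\Big)\Big(\sum_ue^{\lambda\langle q,u\rangle}\Big).$$

The vector in the statement equals

$$\frac{\Psi\tilde f(q)}{Z+\Psi\mu}=\frac{\Psi\mu}{Z+\Psi\mu}\big(f(q)+O(\tau A)\big).$$

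If $\|q\|\ge1/A$, then $\Psi\ge\exp(\lambda/(A\sqrt p)-\rho A)$. So some $\lambda=(A/\tau)^{O(1)}$ makes the scalar factor at least $1-\tau$. Take $\tau$ to be a small constant times $\epsilon/A$. ∎

When layer $\ell-1$ writes $y$, the *ideal* queries and keys of layer $\ell$ are $q_t^h=R_tQ_hy_t/\|y_t\|$ and $k_t^h=R_tK_hy_t/\|y_t\|$. In layer 1 they are the true queries and keys. Put $Z_t^h=\sum_{s\le t}e^{\langle q_t^h,k_s^h\rangle}$.

**Lemma C.4.** *Suppose the following conditions hold.*

- *Either $\ell=1$, or layer $\ell-1$ writes $y$ at cost $A$.*
- *Each group of layer $\ell$ is assigned one of three rules, which defines a vector $o_t^h$ for each of its heads.*
  - *Idle: $o_t^h=0$.*
  - *Local: $o_t^h=f(q_t^h)$ for a mixture $f$ of size $A$, where always $\|q_t^h\|\ge1/A$ or $f(q_t^h)=0$.*
  - *Counting: $o_t^h=(q_t^h)_1\,v/(m+Z_t^h)$ for a vector $v$ with $\|v\|\le A$.*
- *The signal $y'_t=\sum_hO_ho_t^h$ has norm at least $1/A$.*

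*Then layer $\ell$ writes $y'$ at cost $A$.*

*Proof.* Idle groups receive zero pairs. Local groups receive the pairs of Lemma C.3, applied with a fixed power of $A$. There, $Z=O(B)$ accounts for the tokens and the unused pairs.

A counting group receives $(\tau e_1,v/\tau)$, $(0,-v/\tau)$ and $m-2$ zero pairs. At the ideal queries and keys, its prefix values contribute

$$\frac{(e^{\tau q_1}-1)v/\tau}{m+Z_t^h+e^{\tau q_1}-1}=o_t^h+O(\tau A).$$

Each rule is $A^{O(1)}$-Lipschitz in the queries and keys, measured by the maximum over positions. For any $\epsilon'$, we can therefore choose the earlier layers with accuracy $(\epsilon'/A)^{O(1)}$ so that the prefix values of layer $\ell$ contribute $y'_t+O(\epsilon')$.

Now multiply these values by $\Lambda$. This changes no attention weight, so

$$X_t^\ell=\Lambda\big(y'_t+O(\epsilon')\big)+r_t.$$

The remainder $r_t$ consists of $X_t^{\ell-1}$, the contribution of the token values, and the feed-forward output. It is bounded by $(A/\epsilon')^{O(1)}$, independently of $\Lambda$. Take $\epsilon'$ to be a small constant times $\epsilon/A$, and then take $\Lambda$ to be a large fixed power of $A/\epsilon$. ∎

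### C.3 Reading a Rotated Query

Number the working tokens $1,\dots,19$. Let $O=[O_1,\dots,O_H]$ for the layer under discussion.

**Lemma C.5.** *The current token $\sigma_t$ is available at layer 1.*

*Proof.* Put $q^{h,\sigma}=Q_{1,h}\mathsf{Norm}(E(\sigma))$. Rotations preserve norms. By (N3), there are Lagrange polynomials $\chi_{h,\sigma}$ such that $\chi_{h,\sigma}(\|q\|^2)$ indicates whether a query $q$ comes from head $h$ and token $\sigma$. When it does, $\omega_t[j]=q[j]/q^{h,\sigma}[j]$. Given $Y$, assign every group the polynomial

$$f(q)=\sum_{h,\sigma}\chi_{h,\sigma}(\|q\|^2)\,\Big(O^{-1}Y\big(\sigma,(q[j]/q^{h,\sigma}[j])_j\big)\Big)_{\text{block }h}.$$

Then $\sum_hO_hf(q_t^h)=Y(\sigma_t,\omega_t)$, and Lemma C.4 applies. ∎

**Lemma C.6.** *Let $z$ and $a$ be signals with $\|z_t\|\le B$ and $a_t\in\{0,\dots,n-1\}$. Suppose that for every small $\delta$, layer $\ell$ writes a signal at cost $B/\delta$ whose ideal queries in layer $\ell+1$ satisfy the following conditions.*

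- *$\|q_t^h\|^2=r_h+O_B(\delta)$, for distinct positive constants $r_h$.*
- *For each $h$, some polynomial $\mathcal D_h$ of degree at most two, with coefficients $O(1/\delta)$, satisfies $\mathcal D_h(q_t^h)=(z_t,\omega_t)+O_B(\delta)$.*
- *Either $a\equiv0$, or $q_t^h[1]$ is $1+\mathrm ia_t$ times a positive real number that is $\Omega(\delta)$.*

*Let $Y_0,\dots,Y_{n-1}$ be polynomials of size $A\ge B$ with $\|Y_{a_t}(z_t,\omega_t)\|\ge1/A$. Then layer $\ell+1$ writes $Y_{a_t}(z_t,\omega_t)$ at cost $A$.*

*Proof.* Let $k$ bound the degrees of the $Y_a$. Let $f_{h,a}(q)$ be block $h$ of $O^{-1}Y_a(\mathcal D_h(q))$. Its coefficients are $O(A\delta^{-k})$.

Hermite interpolation gives fixed polynomials $\chi_h$ with $\chi_h(r)=\mathbf 1[h=h']+O(|r-r_{h'}|^{k+1})$ near each $r_{h'}$. Put $f_a(q)=\sum_h\chi_h(\|q\|^2)f_{h,a}(q)$. Then $f_a(q_t^h)=f_{h,a}(q_t^h)+O_A(\delta)$.

If $a\equiv0$, let $f=f_0$. Otherwise let $f$ be the mixture of the $f_a$ with keys

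$$\kappa_a=\lambda(1,a,0,\dots,0)/\sqrt{1+a^2}.$$

The angles $\arctan a$ are $n^{-2}$-separated, so the score of $a_t$ exceeds every other score by $\Omega(\lambda\delta/n^4)$. Hence some $\lambda=(A/\delta)^{O(1)}$ gives $f(q_t^h)=f_{a_t}(q_t^h)+O(\delta)$.

In both cases, $\sum_hO_hf(q_t^h)=Y_{a_t}(z_t,\omega_t)+O_A(\delta)$. Assign $f$ to every group, and apply Lemma C.4 and Part 2 of Fact C.2. ∎

The next lemma passes the results of five heads to all heads of the following layer.

**Lemma C.7.** *For each $\ell\le15$ there are fixed vectors $\bar v_0,\dots,\bar v_{14}\in\mathbb R^p$ with the following property. Using the output matrices of layer $\ell$, put*

$$u=O_1\bar v_0,\qquad Lz=\sum_{j=1}^{10}z_jO_1\bar v_j+\sum_{j=1}^4z_{10+j}O_{1+j}\bar v_{10+j}.$$

*Let $z$ be an $\mathbb R^{14}$-valued signal bounded by $B$. If layer $\ell$ writes $u+\delta Lz_t$ at cost $B/\delta$ for every small $\delta$, then $z$ is available at layer $\ell+1$.*

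*Proof.* Write $Q_h=Q_{\ell+1,h}$. By (N2), the quadratic forms $v\mapsto\|Q_hO_1v\|^2$ have distinct traces, and each $Q_hO_1$ is invertible. For a generic $\bar v_0$, the vectors $Q_hu$ therefore have distinct norms and no zero complex coordinate. Scale $\bar v_0$ so that $\|u\|=1$.

Define $\Phi_h(y)=(|(Q_hy)[j]|^2)_{j\le p/2}$, and let $\Phi'_h$ be its derivative at $u$. For $h'\le5$, the map $\Phi'_hO_{h'}$ is onto $\mathbb R^{p/2}$, because $Q_hO_{h'}$ is invertible and no complex coordinate of $Q_hu$ vanishes.

Choose $\bar v_1,\dots,\bar v_{14}$ in turn so that, for every $h$, the vectors

$$\Phi_h(u),\ \Phi'_hLe_1,\ \dots,\ \Phi'_hLe_{14}$$

are linearly independent. Since $p/2\ge15$, each choice only has to avoid finitely many proper subspaces. Let $\mathcal L_h$ be a linear map that sends these vectors to $0,e_1,\dots,e_{14}$.

Take $y=u+\delta Lz_t$, so that $\|y\|=1+O_B(\delta)$. Rotations preserve the modulus of each complex coordinate. Therefore

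$$\frac1\delta\mathcal L_h\big((|q_t^h[j]|^2)_j\big)=\frac{\mathcal L_h\Phi_h(y)}{\delta\|y\|^2}=z_t+O_B(\delta),$$

where the second step follows from expanding the quadratic map $\Phi_h$ at $u$. Also,

$$q_t^h[j]/(Q_hu)[j]=\omega_t[j]+O_B(\delta),\qquad \|q_t^h\|^2=\|Q_hu\|^2+O_B(\delta).$$

Lemma C.6 with $a\equiv0$ finishes the proof. ∎

## D Tables and Sums

By (N1), $\Pi^+$ lets us prescribe independently the queries of all heads in the five distinguished groups and the keys of heads $2,\dots,5$. The kernel of $\Pi$ has dimension $(H-5J-4)p\ge2p$. Fix a unit vector $u_0$ in it. In the layer where $\Pi$ is used, all other groups are idle. All layers mentioned below are among the first sixteen.

In both lemmas, head 1 carries a signal $z\in\mathbb R^{10}$ forward using the local rule

$$f^{\rm carry}(q)=\frac1\tau\Big(q_1\bar v_0+\delta\sum_{j=1}^{10}q_{1+j}\bar v_j\Big).\tag{2}$$

### D.1 Table Lookup

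**Lemma D.1.** *Suppose the following conditions hold.*

- *A signal $z\in\mathbb R^{10}$ is available at layer $\ell$.*
- *The scalars $\xi^1,\dots,\xi^4$ are polynomials in $z$ of size $B$.*
- *For each $j$, one of two cases holds. Either $\xi^j$ is integer-valued and $F_j$ is a step function with $O(n)$ pieces, bounded by $B$. Or $F_j(\xi)=\beta^\xi$ for a constant $\beta>1$, and $F_j(\xi_t^j)\le B$.*

*Then $(z,F_1(\xi^1),\dots,F_4(\xi^4))$ is available at layer $\ell+2$.*

*Proof.* First suppose that each $F_j$ has the form

$$F(\xi)=\frac{\sum_ac_ae^{\lambda_a\xi+\mu_a}}{\sum_ae^{\lambda_a\xi+\mu_a}},\tag{3}$$

with $O(n)$ terms and parameters bounded by $B$.

Let $\Pi=\Pi_{\ell+1}$. Let $\zeta_t$ equal $R_t^{-1}(1,z_t,\xi_t,0,\dots,0)$ in the query blocks of heads $1,\dots,5$, and zero in all other blocks. This is a polynomial in $(z_t,\omega_t)$. So for small $\tau$, layer $\ell$ writes $y_t=u_0+\tau\Pi^+\zeta_t$.

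Put $\nu_t=1/\|y_t\|=1+O_B(\tau)$. In layer $\ell+1$, heads $1,\dots,5$ have ideal query $\tau\nu_t(1,z_t,\xi_t,0,\dots,0)$. The other heads in their groups have ideal query zero.

Give the group of head 1 the rule (2). Give the group of head $1+j$ the mixture with keys $(\mu_ae_1+\lambda_ae_{11+j})/\tau$ and polynomials $\delta c_aq_1\bar v_{10+j}/\tau$, using the parameters of $F_j$. All these rules vanish at $q=0$. By Lemma C.4, layer $\ell+1$ writes

$$\nu_t\big(u+\delta L(z_t,\tilde F_t)\big)$$

at cost $B/(\tau\delta)$. Here $\tilde F_{t,j}$ is Eq. (3) at $\xi_t^j$, with all exponents multiplied by $\nu_t$. It equals $F_j(\xi_t^j)+O_B(\tau)$ and does not depend on $\delta$. The outer factor $\nu_t$ does not affect the direction. Lemma C.7 and Part 3 of Fact C.2 now prove the claim for functions of the form (3).

It remains to approximate the two kinds of function in the statement. For a step function on the integers, place the breakpoints at half-integers $\xi_1<\xi_2<\cdots$. Give piece $a\ge0$ the exponent $\tau^{-1}\sum_{1\le a'\le a}(\xi-\xi_{a'})$. The correct piece wins by at least $1/(2\tau)$. For the exponential, use $\beta^\xi/(1+\tau\beta^\xi)$. Both approximations have the form (3), with parameters bounded by $(B/\tau)^{O(1)}$ and error $O_B(\tau)$. Apply Part 3 of Fact C.2 once more. ∎

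### D.2 Kernel Sums

**Lemma D.2.** *There is a constant $\eta\in(0,1]$ with the following property. Suppose these conditions hold.*

- *A signal $z\in\mathbb R^{10}$ is available at layer $\ell$.*
- *The address $a\in\{0,\dots,n-1\}$ and the weights $\psi^1,\psi^2,\psi^3$ are polynomials in $z$ of size $B$.*
- *The vectors $\phi(0),\dots,\phi(n-1)\in\mathbb R^p$ have norm at most $\eta$ and first coordinate at least $1/B$.*

*Then $z$, together with the three sums*

$$\sum_{s\le t}\psi_s^j\,e^{\langle\phi(a_t),\phi(a_s)\rangle},\qquad j=1,2,3,\tag{4}$$

*is available at layer $\ell+3$.*

*Proof.* **Step 1: layer $\ell+1$ can look up the address.** Let $\tilde z_t=(z_t,\operatorname{Re}\omega_t[1],\operatorname{Im}\omega_t[1])\in\mathbb R^{12}$. In complex coordinates, put

$$\zeta_t=\big(\delta\,\overline{\omega_t[1]}(1+\mathrm ia_t),\ 1,\ 1+\delta\tilde z_{t,1},\dots,1+\delta\tilde z_{t,12},\ 1,\dots,1\big).$$

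By (N1), there is a unique $y_t$ with $Q_{\ell+1,h}y_t=h\zeta_t$ for all $h$. It is a polynomial in $(z_t,\omega_t)$, so layer $\ell$ writes it. We have $1/\|y_t\|=\nu+O_B(\delta)$ for a constant $\nu>0$. The ideal query $q$ of head $h$ therefore satisfies

$$\frac{|q[j+2]|^2-|q[2]|^2}{2\delta h^2\nu^2}=\tilde z_{t,j}+O_B(\delta)\quad(j\le12),\qquad \frac{q[j]}{h\nu}=\omega_t[j]+O_B(\delta)\quad(j\ge2).$$

Moreover, $\|q\|^2=h^2\nu^2(p/2-1)+O_B(\delta)$ and $q[1]=\delta h(1+\mathrm ia_t)/\|y_t\|$. So Lemma C.6 applies: layer $\ell+1$ writes signals of the form $Y_{a_t}(z_t,\omega_t)$.

**Step 2: an embedding that survives normalization.** Let $\Pi=\Pi_{\ell+2}$. Let $\mathcal E$ copy a vector of $\mathbb R^p$ into the query and key blocks of heads $2,\dots,5$, with zero in all other blocks. Put $\Xi_0=\Pi^+\mathcal E$ and $\Gamma=\|\Xi_0\|$. Choose an isometry $\Xi_1:\mathbb R^p\to\ker\Pi\cap u_0^\perp$, and set

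$$\Xi=\Xi_0+\Xi_1(\Gamma^2I-\Xi_0^\top\Xi_0)^{1/2}.$$

The range of $\Xi_0$ is orthogonal to $\ker\Pi$. Hence $\Pi\Xi=\mathcal E$, $\Xi^\top\Xi=\Gamma^2I$ and $\Xi^\top u_0=0$. Choose $\eta\le1$ so that $\eta\Gamma\le1$ in each of the first sixteen layers.

Write $\phi_t=\phi(a_t)$ and $\psi^0=0$. Let $\zeta'_t$ equal $R_t^{-1}(1,z_t,0,\dots,0)$ in the query block of head 1. Let it equal $\psi_t^jR_t^{-1}e_1$ in the key block of head $2+j$, for $0\le j\le3$, and zero elsewhere. By Step 1, for small $\tau$, layer $\ell+1$ writes

$$y'_t=\Xi R_t^{-1}\phi_t+\sqrt{1-\Gamma^2\|\phi_t\|^2}\;u_0+\tau\Pi^+\zeta'_t.$$

Indeed, for each fixed address this is a polynomial in $(z_t,\omega_t)$. The first two terms sum to a unit vector at every position. Thus $\nu_t:=1/\|y'_t\|=1+O_B(\tau)$.

**Step 3: measuring denominators.** In layer $\ell+2$, head 1 has ideal query $\tau\nu_t(1,z_t,0,\dots,0)$. Head $2+j$ has ideal query $\nu_t\phi_t$ and ideal keys $\nu_s(\phi_s+\tau\psi_s^je_1)$. The other heads in these groups have ideal query zero.

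Give the group of head 1 the rule (2). Give the group of head $2+j$ the counting rule with $v=\delta\bar v_{11+j}$. By Lemma C.4, layer $\ell+2$ writes $\nu_t(u+\delta L(z_t,r_t^0,\dots,r_t^3))$ at cost $B/(\tau\delta)$, where

$$r_t^j=\frac{\phi_{t,1}}{m+Z_t^{2+j}}\in[B^{-O(1)},1].$$

By Lemma C.7, $(z,r^0,\dots,r^3)$ is available at layer $\ell+3$ at cost $B/\tau$.

**Step 4: taking differences.** Put $\hat F^j=(1/r^j-1/r^0)/\tau$. If $Y$ has degree $k$, then $(r^0r^1r^2r^3)^kY(z,\hat F,\omega)$ is a polynomial in $(z,r,\omega)$. It has the same direction as $Y(z,\hat F,\omega)$, and its norm is smaller by a factor of at most $B^{O(1)}$. So $(z,\hat F)$ is available at cost $B/\tau$. Finally,

$$\hat F_t^j=\sum_{s\le t}e^{\nu_t\nu_s\langle\phi_t,\phi_s\rangle}\,\frac{e^{\tau\nu_t\nu_s\psi_s^j\phi_{t,1}}-1}{\tau\phi_{t,1}}=\sum_{s\le t}\psi_s^je^{\langle\phi_t,\phi_s\rangle}+O_B(\tau),$$

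where the first step follows from the definition of $Z_t^h$, and the second follows from Taylor expansion, $t\le B$ and $\nu_s=1+O_B(\tau)$. Part 3 of Fact C.2 completes the proof. ∎

Taking $\phi\equiv\eta e_1$ and dividing Eq. (4) by $e^{\eta^2}$ gives ordinary running sums.

## E Simulating a Turing Machine

We now prove Theorem 3.3. Put $G=g^p$ and $w=\lceil S/G\rceil$. Since $p$ is even, $\sqrt G$ is an integer.

### E.1 Memory

For $0\le a<G$, let $\alpha(a)\in\{0,\dots,g-1\}^p$ list the base-$g$ digits of $a$. When $g=1$, set $\alpha(0)=0$. Define

$$\phi(a)=\frac{\eta}{g\sqrt p}\big(\alpha(a)+\mathbf 1\big),\qquad \mathcal K(\gamma,a)=e^{\langle\phi(\gamma),\phi(a)\rangle}.$$

**Lemma E.1.** *The $G\times G$ matrix $\mathcal K$ is invertible. Its inverse is $W\otimes W$, where $W$ is a $\sqrt G\times\sqrt G$ matrix with entries bounded by $2^{O(g\log(2g))}$.*

*Proof.* Put $\lambda=\eta^2/(pg^2)$ and $x_j=e^{\lambda j}$. Then $\mathcal K$ is the $p$-th Kronecker power of $(x_j^k)_{1\le j,k\le g}$. The entries of the inverse of this $g\times g$ matrix are the coefficients of the polynomials

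$$x_j^{-1}\prod_{j'\ne j}\frac{x-x_{j'}}{x_j-x_{j'}}.$$

The nodes lie in $[1,e]$ and are $\lambda$-separated, so these coefficients are at most $(4/\lambda)^g$ in absolute value. Let $W$ be the $(p/2)$-th Kronecker power of this inverse. ∎

Identify the tape alphabet with $\{0,\dots,\beta-1\}$. The blank is digit $0$, and the input symbols $0,1$ are digits $1,2$. Store cell $i=aw+j$, where $0\le j<w$, as the $j$-th base-$\beta$ digit of an integer *page* $M[a]$. Let $M_0$ be the pages of the tape that holds only $\pi\diamond$.

### E.2 Tokens as Instructions

We define an abstract machine with pages $M$, a pointer $i$, a counter $\gamma$ and an accumulator $\mathsf{acc}$. Initially $M=M_0$, $i=|\pi|$ and $\gamma=\mathsf{acc}=0$. We always write $i=aw+j$.

An input token $0$ or $1$ first increments $i$. It then adds $\beta^j$ or $2\beta^j$, respectively, to $M[a]$. After the input, $(M,i)$ represents the initial tape and head position of $\mathcal M$.

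Twelve output tokens are *operations*.

| Tokens | Effect |
|---|---|
| two pointer tokens | $i\gets i\pm1$ |
| two counter tokens | $\gamma\gets\gamma\pm1$ |
| two write tokens | $M[a]\gets M[a]\pm\beta^j$ |
| two accumulator tokens | $\mathsf{acc}\gets\mathsf{acc}\pm\beta^\gamma$ |
| `probe` | $\mathsf{acc}\gets\mathsf{acc}+\mathcal K^{-1}(a,\gamma)F+M_0[a]/G$ |
| `skip`, `yes`, `no` | none |

In a probe,

$$F=\sum_{a'=0}^{G-1}\mathcal K(\gamma,a')\big(M[a']-M_0[a']\big).\tag{5}$$

A *controller* has states $1,\dots,r$ and starts in state 1. Each state tests the sign of one of the quantities

$$0,\qquad\gamma,\qquad\gamma-(G-1),\qquad\gamma-(w-1),\qquad\gamma-j,\qquad\mathsf{acc}.$$

The state and the sign, which lies in $\{-1,0,1\}$, determine an operation and the next state.

**Lemma E.2.** *A controller depending only on $\mathcal M$ simulates each step of $\mathcal M$ with $O(G+w)$ operations. It tests only integers. It probes only when $0\le\gamma<G$, and it uses accumulator tokens only when $0\le\gamma<w$.*

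*Proof.* A step starts with $\gamma=\mathsf{acc}=0$. Probe once at each $\gamma=0,\dots,G-1$. By Eq. (5), the accumulator now equals $M[a]$.

Move $\gamma$ to $w-1$. For each $\gamma=w-1,\dots,0$, subtract $\beta^\gamma$ until the accumulator is negative, and then add it back once. The number of subtractions is one more than digit $\gamma$ of $M[a]$. The finite control counts them and retains the digit when $\gamma=j$. This phase ends with $\gamma=\mathsf{acc}=0$.

The controller now knows the scanned symbol. It replaces that symbol using at most $\beta-1$ write tokens, moves the pointer, and updates the stored state of $\mathcal M$. When $\mathcal M$ halts, it emits the answer. ∎

The remaining four output tokens record the controller's state. They increment or decrement the coordinates of a pair $(c',c'')\in\{0,\dots,r\}^2$. The pair starts at $(0,0)$, and the token $\#$ increments $c'$.

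Call a position *deciding* if its token is $\#$, increments $c''$, or decrements $c''$ to zero. The next token is chosen by three rules.

1. At a deciding position, run the test of state $c'$ to obtain an operation and a next state. If $c''$ is less than that next state, increment $c''$. Otherwise emit the operation.
2. After an operation, or an output token that changes $c'$, move $c'$ one unit toward $c''$. If they are already equal, decrement $c''$.
3. After a decrement that leaves $c''>0$, decrement $c''$ again.

The tested quantity does not change while rule 1 raises $c''$. So these rules lead from $(\text{state},0)$ to $(\text{next state},0)$ in $O(1)$ tokens, and they emit the prescribed operation exactly once.

Put $c=c'+(r+1)c''$. Let $\xi_t$ be the tested quantity at deciding positions, and zero elsewhere. The next token is a fixed function of $(\sigma_t,c_t,\operatorname{sign}\xi_t)$. Each input thus determines a *transcript* with $O(T(G+w))$ generated tokens that ends in the correct answer.

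### E.3 Proof of Theorem 3.3

Let $\mathcal X$ consist of all nonempty initial segments of the transcripts, inputs included. Take $n=G$ and

$$B=2^{O(w+g\log(2g)+\log T)}.$$

By Lemma E.1, a suitable such $B$ bounds all lengths, registers, tables and sums below. It also ensures $\phi(a)_1\ge1/B$.

The pair $(\sigma,c)$ ranges over a fixed finite set, so any fixed function of it is a polynomial of size $O(1)$. We use this to select between expressions. We make the following signals available in turn.

- **Layer 1.** The token $\sigma$, by Lemma C.5.

- **Layer 4.** The registers $i,\gamma,c$, by Lemma D.2. Each is an initial value plus a running sum of a function of $\sigma$.

- **Layer 6.** Let $\bar\gamma$ equal $\gamma$ at probes and $0$ elsewhere. Lemma D.1 gives
$$a=\lfloor i/w\rfloor,\qquad a^+=\lfloor i/(w\sqrt G)\rfloor,\qquad\gamma^+=\lfloor\bar\gamma/\sqrt G\rfloor.$$
Each step function has at most $G$ pieces. Now $j=i-aw$ is a polynomial in available signals.

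- **Layer 8.** Let $\bar\jmath$ equal $\gamma$ at accumulator tokens and $j$ elsewhere. Lemma D.1 gives
$$W(a^+,\gamma^+),\qquad W(a-\sqrt G\,a^+,\ \bar\gamma-\sqrt G\,\gamma^+),\qquad M_0[a],\qquad\beta^{\bar\jmath}.$$
Here $W$ is a table with $G$ entries, indexed by $\sqrt G\cdot\text{row}+\text{column}$. The product of the first two numbers is $\mathcal K^{-1}(a,\bar\gamma)$. We then discard $a^+$ and $\gamma^+$, leaving nine signals.

- **Layer 11.** Apply Lemma D.2 with the vectors $\phi$ of Appendix E.1. The address is $\gamma$ at probes and $a$ elsewhere. The weight is the amount that the token adds to its page, which is a function of $\sigma$ times $\beta^{\bar\jmath}$. At a probe, grouping the terms of Eq. (4) by page gives exactly the quantity $F$ of Eq. (5).

- **Layer 14.** Each token's contribution to $\mathsf{acc}$ is now a polynomial in the ten available signals. Lemma D.2 gives the running sum $\mathsf{acc}$. We keep only $\sigma,i,\gamma,c,a,\mathsf{acc}$.

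- **Layer 16.** The integer $\xi$ is a polynomial in these six signals. Lemma D.1 gives its sign.

No application carries more than ten signals.

By (N4), each output token has a unit vector at which it wins with a constant margin. By interpolation, some polynomial in $(\sigma,c,\operatorname{sign}\xi)$ equals the unit vector of the required next token. At positions where no next token is required, let it equal any fixed unit vector. Layer 16 writes this polynomial, and we take the accuracy $\epsilon$ to be a small constant.

Then $\|\mathsf{Norm}(X_t^{16})\|\ge1-\epsilon$, which forces $\|X_t^{16}\|=\Omega(\epsilon^{-1/2})$. Give all later layers zero prefix pairs. Together they add $O(1)$ to $X_t^{16}$, so they change its normalization by $O(\sqrt\epsilon)$. The required token therefore wins with margin $\Omega(1)$. By induction on the position, greedy decoding produces the transcript.

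The prefix has length $O(G)$ and entries bounded by $B^{O(1)}$. By Lemma B.1, rounding the entries to multiples of $2^{-b}$ for a suitable $b=O(\log B)$ preserves half of the margin. Since $w\le S/G+1$, the stated bounds follow. ∎

## F Limits and Consequences

### F.1 Proof of Theorem 4.1

Let $\epsilon=2^{-Cb}$ for a large constant $C$. By causality, the keys and values at the first $N$ positions depend only on the first half $x$ of the input.

Define the *summary* of $x$ to be the moments of Lemma B.2 for all heads and layers, rounded to multiples of $\epsilon$. There are $O((b/\log b)^p)$ moments, and each takes $O(b)$ bits. It suffices to show that distinct strings have distinct summaries.

Suppose that $x\ne x'$ have the same summary. Fix any continuation, and consider Eq. (1) at a position $t>N$ in the pass that begins with $x'$. Replace the first $N$ keys and values by those produced by $x$, keeping everything else fixed.

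By Lemma B.2, the numerator and the denominator change by $O(N\epsilon)$. Both denominators are at least $Ne^{-\rho^2}$, and both attention outputs have norm $O(2^b)$. So the attention output changes by $O(2^b\epsilon)$.

Thus, beyond position $N$, the pass that begins with $x'$ is a disturbed version of the pass that begins with $x$, in the sense of Lemma B.1. For large $C$, their logits differ by less than $2^{-b}/2$ at every such position. By the margin assumption and induction, the model generates the same tokens on $xx\#$ and on $x'x\#$. The correct answers differ, which is a contradiction. ∎

### F.2 Proof of Theorem 4.2

**Lower bound on capacity.** For a small constant $c_1>0$, take

$$g=\big\lfloor c_1\min\{m^{1/p},\,b/\log b\}\big\rfloor,\qquad S=\lfloor c_1bg^p\rfloor.$$

When $m$ and $b$ are large enough, we have $g\ge1$ and $\log(S^{c_0})=O(\log b)$. For every $(S,S^{c_0})$-task, Theorem 3.3 gives a prefix of length $O(g^p)\le m$ and word size $O(c_1b+\log b)\le b$.

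**Upper bound on capacity.** Let $\pi$ contain a lookup routine and an $N$-bit table, and let the input be an index into the table. This gives $2^N$ tasks with distinct answer functions on the same inputs. All of them are $(S,S^{c_0})$-tasks for some $S=O(N)$. There are only $2^{O(mb)}$ different $(m,b)$-prefixes, so $\mathsf{Cap}(m,b)=O(mb)$.

Equality of two $N$-bit strings is also such a task, with $S=O(N)$. Theorem 4.1 gives $\mathsf{Cap}(m,b)=O(b^{p+1}/\log^pb)$. ∎

### F.3 Proof of Corollary 4.3

For a language in either class, put its algorithm and its advice into $\pi$. Apply Theorem 3.3 to the universal machine with $g=1$. Both $S$ and $\log T$ are polynomial in $N$. The prefix therefore has constant length and polynomial word size, and the model generates $O(TS)$ tokens.

Conversely, take as advice the prefix and polynomially many bits of the weights and frequencies. Let $\epsilon=2^{-Cb}$ for a large constant $C$. Process the tokens one at a time. In each head, compute the query, key and value as dyadic vectors to accuracy $\epsilon$, and maintain exactly the sums $\sum_{s\le t}k_s^\alpha(1,v_s)$ from Lemma B.2. Since $t\le2^{\mathrm{poly}(N)}$, these sums occupy polynomially many bits.

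Evaluate the token part of Eq. (1) from these sums, and evaluate the prefix part directly. To avoid large exponentials, first divide the numerator and the denominator by the largest of $1$ and the numbers $e^{\langle q_t,\tilde k_j\rangle}$. As in Appendix F.1, each attention output has error $O(2^b\epsilon)$. By Lemma B.1 and the margin, the simulation generates the correct tokens.

It uses polynomial time per token and polynomial space in total. The language is therefore in $\mathsf{P/poly}$ in the first case and in $\mathsf{PSPACE/poly}$ in the second. ∎
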